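# Nearly Linear Complexity of Planar $l_p$ Weber Problems with One Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single barrier makes the Weber problem non-convex. For a circular barrier and $M$ existing facilities, Klamroth (2004) reduced the problem to $O(M^2)$ subproblems with $M$ terms each. We show that the global problem can be solved to high accuracy at nearly the cost of one evaluation of the objective function. The barrier may be any Jordan region bounded, without cusps, by $n$ segments or smooth convex or concave arcs, and distances may be measured in any fixed $l_p$ norm, $1\le p\le\infty$. A location within a factor $1+\varepsilon$ of the global optimum is found in $O(n^3M\log^{10}(M/\varepsilon))$ steps of a real RAM with standard geometric primitives. Two further results mark the limits of this bound. With two circular barriers, the problem at inverse polynomial accuracy is 3SUM-hard. With one circular barrier and a norm given only by an oracle, deterministic algorithms need $\Omega(M^2)$ oracle calls to reach such accuracy.

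**Keywords:** *location, barriers, global optimization, complexity*

## 1 Introduction

In an unobstructed plane the Weber problem is a convex program, and it can be solved to high accuracy in nearly linear time (Cohen *et al.*, 2016). A lake or a closed area changes its nature. Each customer can now be reached on either side of the obstacle, and the better side depends on the location that is still to be found. It is natural to ask how much this choice costs computationally.

The question goes back to Katz and Cooper (1981), who proposed a local method for one circular barrier and Euclidean distances. For polyhedral barriers there are heuristics (Aneja and Parlar, 1994; Butt and Cavalier, 1996; Bischoff and Klamroth, 2007), a reduction to finitely many unconstrained problems (Klamroth, 2001), and branch and bound methods (Hansen *et al.*, 2000; Kepalas and Žilinskas, 2025). Rectilinear and block distances admit discretizations of polynomial size (Larson and Sadiq, 1983; Dearing *et al.*, 2005).

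The closest earlier work is Klamroth (2004). For the problem of Katz and Cooper she constructed $O(M^2)$ cells in which the objective function is locally convex, and she minimized over each cell separately. Her paper ends by asking about other barrier shapes and other $l_p$ distances. Even for the circle, we know of no earlier global method whose running time is subquadratic in $M$ and polylogarithmic in $1/\varepsilon$.

Our main result, Theorem 3, is a method that is nearly linear in $M$, for one barrier that need not be convex and for every $l_p$ norm. We first reduce the problem to $M+1$ subproblems that are convex along shortest paths. Solving these one by one would still take quadratic time, and Theorem 5 shows that convexity alone cannot do better. The gain comes from the fact that the facilities whose routes leave the barrier at the same place form an interval in a suitable order. All subproblems can therefore share one data structure, and each is solved without looking at its $M$ terms individually. Theorem 4 shows that the same running time for two circular barriers would give a nearly linear algorithm for 3SUM.

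Several of our tools are classical.

- Hershberger and Snoeyink (1994) used the universal cover and the optimality of taut paths for all norms in polygonal regions. Chalopin *et al.* (2015) used Crofton's formula on non-positively curved surfaces.
- The Euclidean polygonal case of Lemma 2 is due to Pollack *et al.* (1989).
- Theorem 1 generalizes the device of cutting a circle opposite to a candidate mean (see Hotz and Huckemann, 2015).
- Lemma 4 combines range trees (Bentley, 1980) with expansions in the manner of Greengard and Rokhlin (1987). Bose *et al.* (2003) used range trees for sums of distances without barriers, with polynomial dependence on $1/\varepsilon$.

Let the barrier $B\subset\mathbb R^2$ be a compact region bounded by a Jordan curve that consists of $n$ *arcs*. Each arc is a segment or a $C^2$ curve whose curvature does not vanish, and is monotone in both coordinates. Consecutive arcs meet in a *vertex* and do not form a cusp. A curved arc is called *convex* if $B$ is locally convex along it. A circle or an ellipse has $n=4$, and every simple polygon is admissible.

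The feasible region is $\mathcal F=\mathbb R^2\setminus\operatorname{int}(B)$. For a norm $\|\cdot\|$, the barrier distance $d_B(X,Y)$ is the least length, in this norm, of a path from $X$ to $Y$ in $\mathcal F$. Given existing facilities $Ex_1,\dots,Ex_M\in\mathcal F$, $M\ge2$, with weights $w_m>0$, we consider

$$
\min\Big\{f_B(X)=\sum_{m=1}^M w_m\,d_B(X,Ex_m)\ :\ X\in\mathcal F\Big\}. \tag{1}
$$

Its optimal value is denoted by $f^*$. For the $l_p$ norm this is problem $1/P/B/l_{p,B}/\sum$ in the scheme of Hamacher and Nickel (1998).

Running times of algorithms refer to a real RAM. Besides arithmetic, comparisons and real powers, each of the following operations counts as one step:

- intersecting an arc with a line;
- finding the tangents of an arc through a given point or with a given direction;
- finding the common tangents of two arcs;
- measuring the length of a subarc.

For a circle and $p=2$ these operations require only square roots and inverse trigonometric functions.

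Section 2 develops the geometry of the barrier distance. Section 3 shows how to evaluate sums of barrier distances quickly, and Section 4 contains the algorithm. The two hardness results are proved in Section 5.

## 2 Properties of the Barrier Distance

In this section the norm is arbitrary.

We separate the different ways around the barrier by passing to the universal cover $\tilde{\mathcal F}$ of $\mathcal F$. To construct it, cut $\mathcal F$ along the upward ray from a highest vertex of $B$ and glue infinitely many copies, the *sheets*, into a spiral. Let $\tau$ move every point one sheet counterclockwise. Points of $\tilde{\mathcal F}$ keep the coordinates of their projections, and $d_B$ and $f_B$ are applied to them through these projections.

With its Euclidean path metric, $\mathcal F$ is locally CAT(0) (Bishop, 2008). By the Cartan–Hadamard theorem (Bridson and Haefliger, 1999, II.4.1), any two points of $\tilde{\mathcal F}$ are joined by exactly one path that is locally shortest in the Euclidean sense. We call this path *taut*.

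The taut paths are the finite concatenations of segments and pieces of convex arcs in which consecutive pieces have the same direction, except that at a vertex of $B$ they may enclose an angle larger than $\pi$, measured inside $\mathcal F$. By uniqueness, the intersection of two taut paths is connected.

Every planar norm can be written as

$$
\|v\|=\int_{[0,\pi)}|\langle v,e_\theta\rangle|\,d\mu(\theta),\qquad e_\theta=(\cos\theta,\sin\theta), \tag{2}
$$

with a finite non-negative measure $\mu$ (Bolker, 1969). Let $D(X,Y)$ be the length of the taut path from $X$ to $Y$ in the given norm, and let $D_\theta(X,Y)$ be its length in the seminorm $|\langle\cdot,e_\theta\rangle|$. Then $D=\int D_\theta\,d\mu$.

A *$\theta$-chord* is a component of the preimage in $\tilde{\mathcal F}$ of a line orthogonal to $e_\theta$. If the line contains no vertex and is tangent to no arc, each of its chords splits $\tilde{\mathcal F}$ into two parts. For fixed $\theta$ only finitely many lines are exceptional.

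**Lemma 1.** *Among all paths from $X$ to $Y$ in $\tilde{\mathcal F}$, the taut path is shortest for each of the seminorms and for the norm. Hence $d_B(X,Y)=\min_{k\in\mathbb Z}D(X,\tau^kY)$.*

*Proof.* The length of a path in the seminorm is the integral, over all lines orthogonal to $e_\theta$, of its number of intersections with the line. Every path must meet each chord that separates $X$ from $Y$. The taut path meets each chord in a connected set. For all but finitely many lines it therefore meets only the separating chords, and each of them once. Now integrate using (2). $\square$

**Lemma 2.** *Let $E\in\tilde{\mathcal F}$, and let $c$ be a taut path parametrized by its length in the given norm. Then $g(t)=D(E,c(t))$ is convex.*

*Proof.* Let $c$ run from $X$ to $Y$. The assertion amounts to the inequalities

$$
D(E,T)D(X,Y)\le D(E,X)D(T,Y)+D(E,Y)D(X,T)
$$

for all taut paths $c$ and all $T$ on $c$. Taut paths do not depend on the norm, so these inequalities are preserved under limits of norms. We may thus assume that the norm is smooth. Write $G(u)$ for its gradient at $u\ne0$.

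Any two of the three taut paths between $E$, $X$ and $Y$ share an initial piece, possibly a single point, and do not meet again. On the pieces of $c$ shared at $X$ and at $Y$, the function $g$ has slope $-1$ and $+1$, respectively. Since $g$ is 1-Lipschitz, it remains to treat the rest of $c$, which we call the base.

If the base is non-degenerate, the unshared parts of the three paths bound a disc $\Delta$. Each side is concave as seen from $\Delta$, since otherwise it could be shortened. The taut path from $E$ to an inner point $c(t)$ of the base follows one of the other two sides for a while, possibly not at all, and then crosses $\Delta$ in a straight segment. This segment is transversal to the base. Otherwise the path could be continued tautly along the base to $X$ or $Y$, contradicting uniqueness.

Let $u(t)$ be the direction of this segment and let $v(t)=c'(t)$. Choose a point $T$ of the segment close to $c(t)$. If $c$ is smooth at $t$, then $g(t')\le D(E,T)+\|c(t')-T\|$ for $t'$ near $t$, with equality at $t$. Therefore

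$$
g'(t)=\langle G(u(t)),v(t)\rangle\quad\text{for almost all } t.
$$

As $t$ increases, $u(t)$ turns monotonically: through the tangent directions of one side, the directions in the angle opposite to the base, and the tangent directions of the other side. By concavity of the base, $v(t)$ turns the opposite way. With a suitable orientation of the plane we thus have, for $t<t'$,

$$
\arg u(t)\le\arg u(t')<\arg v(t')\le\arg v(t)<\arg u(t)+\pi .
$$

A linear functional is monotone along each of the two arcs of a convex curve between its maximum and its minimum. Applying this to the unit circle of the norm and then to that of the dual norm gives

$$
\langle G(u(t)),v(t)\rangle\le\langle G(u(t)),v(t')\rangle\le\langle G(u(t')),v(t')\rangle .
$$

Hence $g'$ is non-decreasing. $\square$

Next we define a substitute for the polar angle. Let $C=\operatorname{conv}(B)$, and let $P$ be the length of $\partial C$. The curve $\partial C$ lifts to a taut path $A:\mathbb R\to\tilde{\mathcal F}$. We parametrize it counterclockwise by length, so that $\tau A(s)=A(s+P)$. Put

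$$
\beta^-(X)=\lim_{s\to-\infty}\big(D(A(s),X)+s\big),\qquad
\beta^+(X)=\lim_{s\to+\infty}\big(D(X,A(s))-s\big).
$$

Both expressions are monotone in $s$, and the proof below shows that they become constant a bounded number of sheets away from $X$. In particular,

$$
\beta^-(X)\le D(A(s),X)+s,\qquad \beta^+(X)\le D(X,A(s))-s\qquad\text{for all } s. \tag{3}
$$

Define the *phase* $\varphi=(\beta^--\beta^+)/2$ and put $\rho=(\beta^-+\beta^+)/2$. Then $\varphi(A(s))=s$, $\varphi(\tau X)=\varphi(X)+P$ and $\rho(\tau X)=\rho(X)$.

**Theorem 1.** *If $E,X\in\tilde{\mathcal F}$ satisfy $|\varphi(E)-\varphi(X)|\le P/2$, then $d_B(E,X)=D(E,X)$.*

*Proof.* A *pocket* is the closure of a component of $C\setminus B$. It meets $\partial C$ in one segment, its *lid*. For $\alpha\in\mathbb R$ let $H_\alpha$ be the closed outer supporting half-plane of $C$ with normal $e_\alpha$, lifted to $\tilde{\mathcal F}$ continuously in $\alpha$. Let $H_\alpha^+$ be the union of $H_\alpha$ and the pockets whose lids lie on its boundary line. For every point $Y$, the set $J(Y)=\{\alpha:Y\in H^+_\alpha\}$ is a compact interval of length less than $\pi$.

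We first examine, for arbitrary $E$ and $X$, the identity

$$
D(E,X)=\rho(E)+\rho(X)+|\varphi(E)-\varphi(X)|. \tag{4}
$$

*(a) If $J(E)$ lies entirely below $J(X)$, then $\varphi(E)\le\varphi(X)$ and (4) holds.*

Choose $\alpha$ strictly between the two intervals such that the line $\partial H_\alpha$ touches $C$ in a single point $T=A(s)$. This point divides the line into a backward and a forward half-line. A path can leave $\{Y:J(Y)<\alpha\}$ only through the backward half-line, and it can enter $\{Y:J(Y)>\alpha\}$ only through the forward one. A taut path meets the line in a connected set, so every taut path from the first set to the second contains $T$.

We apply this to $E$, to $X$, and to distant points of $A$. It gives

$$
\beta^+(E)=D(E,T)-s,\qquad \beta^-(X)=D(T,X)+s,\qquad D(E,X)=\beta^+(E)+\beta^-(X).
$$

By (3), also $\beta^-(E)+\beta^+(X)\le D(E,X)$. Both claims follow.

*(b) If $E,X\in H^+_\alpha$, then $d_B(E,X)=D(E,X)$.*

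A path in $\mathcal F$ can leave the projection of $H_\alpha^+$ only through the supporting line. Replace the part between its first and last points on that line by a segment. The new path is no longer, and it lifts to a path from $E$ to $X$ in $H^+_\alpha$. Now use Lemma 1.

*(c) If $E,X\in H_\alpha^+$, then $|\varphi(E)-\varphi(X)|\le P/2$, and in the case of equality (4) holds.*

Fix $\theta$, call the lines orthogonal to $e_\theta$ vertical, and let $b_\theta>0$ be the width of $C$ in direction $e_\theta$. Define $\beta_\theta^\pm$, $\varphi_\theta$ and $\rho_\theta$ as above, using $D_\theta$ and the signed $D_\theta$-length $s_\theta$ along $A$. Their integrals with respect to $\mu$ are $\beta^\pm$, $\varphi$ and $\rho$. Moreover, $\int b_\theta\,d\mu=P/2$.

Let $T$ be a point of $A$ on a non-exceptional vertical line through $\operatorname{int}(C)$. The $\theta$-chord $K$ through $T$ separates the two ends of $A$, and $D_\theta$ vanishes on $K\times K$. If $Y$ lies on $K$ or on the side of $A(-\infty)$, then $\beta_\theta^+(Y)=D_\theta(Y,T)-s_\theta(T)$. By the analogue of (3), this implies $\varphi_\theta(Y)\le s_\theta(T)$. In the same way, on the other side we have $\beta^-_\theta(Y)=D_\theta(T,Y)+s_\theta(T)$ and $\varphi_\theta(Y)\ge s_\theta(T)$.

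Consequently $K$ separates $E$ from $X$ whenever $s_\theta(T)$ lies strictly between $\varphi_\theta(E)$ and $\varphi_\theta(X)$. In that case $D_\theta(E,X)=D_\theta(E,T)+D_\theta(T,X)$, and we obtain

$$
D_\theta(E,X)=\rho_\theta(E)+\rho_\theta(X)+|\varphi_\theta(E)-\varphi_\theta(X)|\qquad\text{if }\varphi_\theta(E)\ne\varphi_\theta(X). \tag{5}
$$

Suppose that $|\varphi_\theta(E)-\varphi_\theta(X)|>b_\theta$. The path $A$ reverses its horizontal direction at values of $s_\theta$ that are $b_\theta$ apart. So there are two separating chords, through points $T$ and $T'$, such that $T$ and $T'$ project to the two ends of one vertical segment through $\operatorname{int}(C)$.

Both chords meet the connected set $H_\alpha^+$. Each consists of a vertical ray leaving $C$, possibly prolonged through a lid into a pocket. If it meets a pocket of $H^+_\alpha$, then its point on the lid lies in $H_\alpha$. Hence $H_\alpha$ meets both rays. By convexity the half-plane then meets $\operatorname{int}(C)$, a contradiction.

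Thus $|\varphi_\theta(E)-\varphi_\theta(X)|\le b_\theta$ for all $\theta$, and integration gives the inequality in (c). In the case of equality, the difference has absolute value $b_\theta$ and constant sign for $\mu$-almost all $\theta$. Integrating (5) then gives (4).

Now assume $|\varphi(E)-\varphi(X)|\le P/2$. If (4) holds for all pairs $(\tau^kE,X)$, then $k=0$ minimizes $D(\tau^kE,X)$, and Lemma 1 applies. Otherwise, by (a) and (c), some $\tau^kE$ lies in a common set $H^+_\alpha$ with $X$ and its phase differs from $\varphi(X)$ by less than $P/2$. This forces $k=0$, and (b) applies. $\square$

## 3 Sums of Barrier Distances

In this section and the next, the norm is $l_p$ with fixed $p<\infty$, and constants may depend on $p$. The case $p=\infty$ reduces to $p=1$ by a rotation through $\pi/4$ and a scaling, after each arc has been split at most once.

Lift and renumber the existing facilities so that $0\le\varphi(Ex_1)\le\dots\le\varphi(Ex_M)<P$. Put $Ex_{M+m}=\tau Ex_m$ and $w_{M+m}=w_m$, and define

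$$
F_j(X)=\sum_{m=j+1}^{j+M}w_m\,D(Ex_m,X),\qquad j=0,\dots,M .
$$

By Lemma 1, $F_j\ge f_B$ for every $j$. By Lemma 2, every $F_j$ is convex along taut paths.

Lift an optimal solution $X^*$ of (1) so that $t:=\varphi(X^*)-P/2\in[0,P)$. Let $j^*$ be the number of indices $m\le M$ with $\varphi(Ex_m)<t$. All facilities occurring in $F_{j^*}$ have phases in $[t,t+P)$, so Theorem 1 gives

$$
F_{j^*}(X^*)=f^*. \tag{6}
$$

By part (a) of the last proof, all points with phase in $[0,2P]$ lie in a bounded number of consecutive sheets. Let $\hat{\mathcal F}$ be the union of these sheets. It contains the taut paths between its points and has $O(n)$ arcs.

Taut paths in a bounded number of sheets are computed with the tangent visibility graph (see Pocchiola and Vegter, 1996). Its $O(n^2)$ edges are the free segments that end at vertices or are tangent to convex arcs, together with the subarcs between their endpoints. Testing each segment directly builds the graph in $O(n^3)$ steps.

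The taut paths from a given point to all vertices, or to one further point, are then found in $O(n^2)$ steps. We add the $O(n)$ new segments and follow all taut continuations; by uniqueness, no node is reached twice. This also yields the phase of a point and any single barrier distance.

We normalize the instance so that $\sum_{m\le M}w_m=1$, a facility of largest weight lies at the origin, and $f_B(0)=1$. (If $f_B(0)=0$, the origin is optimal.) The largest weight is at least $1/M$, so $d_B(0,X^*)\le Mf^*$ and $1\le f^*+d_B(0,X^*)$. Hence

$$
\frac1{M+1}\le f^*\le1,\qquad X^*\in Q_0:=[-M,M]^2,\qquad \sum_{m\le M}w_m\|Ex_m\|\le1. \tag{7}
$$

Call each vertex of $\hat{\mathcal F}$, and each convex arc of $\hat{\mathcal F}$ with one of its two orientations, a *port*. There are $O(n)$ ports.

**Lemma 3.** *In $O(n^2M)$ steps one can assign to every $Ex_m$ a key and an offset at every port, with the following property. Given $X\in\hat{\mathcal F}$, one can compute in $O(n^2)$ steps an interval $I_q$ and a number $c_q$ for every port $q$ such that, for every $m$:*

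1. *the key of $Ex_m$ at $q$ lies in $I_q$ for at most one port $q$;*
2. *if there is such a port, then $D(Ex_m,X)$ equals $c_q$ plus the offset of $Ex_m$ at $q$;*
3. *if there is none, then $D(Ex_m,X)=\|Ex_m-X\|$.*

*Proof.* Suppose that the taut path from $Ex_m$ to $X$ is not straight. Let $T$ be the first point of its maximal final segment, where $T=X$ is allowed. Exactly one of two cases occurs. Either the path has a corner at $T$, and $T\neq X$ is a vertex. Or it reaches $T$ along a non-degenerate piece of an oriented convex arc, and $X$ lies on the forward tangent ray at $T$. This assigns a unique port to $m$. We show that the indices assigned to a port are those with keys in an interval.

Let the port be a vertex $T$. The key of $Ex_m$ is the angle, measured inside $\mathcal F$ at $T$, from which its taut path to $T$ arrives. If $Ex_m=T$, we use a dummy key outside the range of these angles. The offset is $D(Ex_m,T)$.

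If $X=T$, or if $T$ and $X$ are not joined by a segment in $\hat{\mathcal F}$, let $I_q=\emptyset$. Otherwise, appending this segment gives a taut path with a corner at $T$ exactly if the key differs from the angle of the segment by more than $\pi$. The total angle at $T$ is less than $2\pi$, so this condition defines an interval $I_q$. We put $c_q=\|X-T\|$.

Now let the port be an oriented convex arc $\Gamma$ with final point $T_\Gamma$. The key of $Ex_m$ is the position on $\Gamma$ at which its taut path to $T_\Gamma$ begins its final run along $\Gamma$; if there is no such run, the key is the position of $T_\Gamma$. The offset is $D(Ex_m,T_\Gamma)$. A taut path that runs along $\Gamma$ stays taut when it is continued along $\Gamma$. Hence the taut path from $Ex_m$ to $T\in\Gamma$ ends with a non-degenerate forward piece of $\Gamma$ exactly if the key strictly precedes $T$.

Since $\Gamma$ turns by at most $\pi/2$, its forward tangent rays are disjoint. So at most one $T\in\Gamma$ is joined to $X$ by a forward tangent segment in $\hat{\mathcal F}$. If there is none, let $I_q=\emptyset$. Otherwise let $I_q$ consist of the positions before $T$, and let $c_q$ be $\|X-T\|$ minus the length of $\Gamma$ from $T$ to $T_\Gamma$.

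In both cases, uniqueness of taut paths shows that $I_q$ selects exactly the indices assigned to $q$. Each port requires one segment test, which takes $O(n)$ steps. $\square$

**Lemma 4.** *Let a real key be given for each $Ex_m$, let $0<\sigma\le1/2$, and put $\Lambda=\log(M/\sigma)$. After $O(M\Lambda^5)$ steps of preprocessing, the following query can be answered in $O(\Lambda^8)$ steps. Given $X\in Q_0$, an interval of indices and an interval of keys, compute $\sum w_m\|Ex_m-X\|$ over the facilities selected by both intervals, with error at most $\sigma\sum w_m(1+\|Ex_m-X\|)$.*

*Proof.* If $\|Ex_m\|_\infty>4M/\sigma$, replace $\|Ex_m-X\|$ by $\|Ex_m\|$. The error is at most $2M\le\sigma\|Ex_m-X\|$.

For the other facilities, let $u,v\le5M/\sigma$ be the absolute values of the coordinates of $Ex_m-X$. If one of them is below $\sigma$, replace the norm by the other one. The error is at most $\sigma$.

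The remaining range of $(u,v)$ is partitioned into $O(\Lambda^2)$ rectangles

$$
[u_0,(1+c)u_0)\times[v_0,(1+c)v_0),\qquad c=\frac1{8p}.
$$

On the complex polydisc $|u-u_0|\le2cu_0$, $|v-v_0|\le2cv_0$, both $u^p$ and $v^p$ have positive real part. So $(u^p+v^p)^{1/p}$ is holomorphic there, and its modulus is at most $2\|(u_0,v_0)\|$. By Cauchy's estimates, its Taylor term of bidegree $(k,l)$ is at most $2^{1-k-l}\|(u_0,v_0)\|$ in modulus on the rectangle. Truncation at degree $K=O(\Lambda)$ in each variable therefore has relative error at most $\sigma$. The coefficients are obtained by power series arithmetic in $O(\Lambda^5)$ steps per rectangle, which can be done during the query.

Taking the four sign patterns into account, we have split the query into $O(\Lambda^2)$ boxes in the four-dimensional space of index, key and two coordinates. On each box the required sum is a linear combination of the moments

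$$
\sum w_m\,x_m^k\,y_m^l,\qquad 0\le k,l\le K,\quad Ex_m=(x_m,y_m).
$$

The coefficients of this combination are found by binomial expansion in $O(K^4)$ steps.

Store these moments in a four-dimensional range tree, and store the sums $\sum w_m\|Ex_m\|$ of the distant facilities in a second tree. Such a tree has $O(M\log^3M)$ nodes and represents every box by $O(\log^4M)$ of them (Bentley, 1980). Each node carries $O(K^2)$ numbers, which gives the stated bounds. $\square$

**Theorem 2.** *Let $0<\delta\le1/2$ and $\Lambda=\log(M/\delta)$. After $O(n^3M\Lambda^5)$ steps of preprocessing, $F_j(X)$ can be computed with error at most $\delta$ in $O(n^2\Lambda^8)$ steps, for any $j$ and any $X\in\hat{\mathcal F}$ with coordinates in $Q_0$.*

*Proof.* Let $o_{q,m}$ be the offset of $Ex_m$ at $q$. Let $\mathcal M_q$ be the set of indices $m\in\{j+1,\dots,j+M\}$ whose key at $q$ lies in $I_q$. By Lemma 3,

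$$
F_j(X)=\sum_{m=j+1}^{j+M}w_m\|Ex_m-X\|+\sum_q\sum_{m\in\mathcal M_q}w_m\big(o_{q,m}+c_q-\|Ex_m-X\|\big).
$$

The sums of $w_m$ and of $w_mo_{q,m}$ over $\mathcal M_q$ are two-dimensional range sums and are obtained exactly. The other sums are obtained from Lemma 4, with one structure for each port and one for the first sum. The sets $\mathcal M_q$ are disjoint, so by (7) the total error is at most $2\sigma(2+2M)$. Take $\sigma=\delta/(4M+4)$. $\square$

## 4 The Algorithm

From every vertex, draw vertical segments upwards and downwards as far as they stay in the feasible region. This divides $\hat{\mathcal F}$ into $O(n)$ closed *cells*, independently of the existing facilities. Each cell is bounded by at most two vertical sides and two monotone arcs.

A cell $Z$ meets every axis-parallel line in an interval. The Euclidean shortest path within $Z$ between two of its points, which is taut, is therefore monotone in both coordinates. Hence, for every axis-parallel rectangle $Q$, the set $Z\cap Q$ contains the taut paths between its points, and

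$$
\|X-Y\|_\infty\le D(X,Y)\le\|X-Y\|_1\qquad\text{for }X,Y\in Z. \tag{8}
$$

Put $\eta=\varepsilon/(3M+3)$ and $\delta=\eta^2/(100M)$. We call the approximations supplied by Theorem 2 *reported values*.

A *line search* for $F_j$ on an axis-parallel segment proceeds as follows. Evaluate $F_j$ at the two trisection points, discard the outer third beyond the point with the larger reported value, and repeat. When the length is at most $\delta$, evaluate one remaining point. The result is the smallest value reported.

**Algorithm 1 (Global algorithm for $1/P/B/l_{p,B}/\sum$).**

> **Input:** Problem (1) and an accuracy $0<\varepsilon\le1/2$.
>
> *Step 1:* Normalize the instance, sort the facilities by phase, and construct the cells and the data structure of Theorem 2.
>
> *Step 2:* For each $j=0,\dots,M$ and each cell $Z$ that meets $Q_0$, set $Q=Q_0$ and repeat:
>
> (i) Replace $Q$ by the bounding rectangle of $Z\cap Q$. If both sides of $Q$ are at most $\eta$, evaluate $F_j$ at one point of $Z\cap Q$ and go to the next pair $(j,Z)$.
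>
> (ii) Trisect the longer side of $Q$. Perform a line search for $F_j$ on the intersection of $Z\cap Q$ with each of the two trisecting lines.
>
> (iii) Remove from $Q$ the outer third beyond the line with the larger result.
>
> **Output:** The projection of the point with the smallest reported value among all evaluations.

Ties are broken arbitrarily.

**Theorem 3.** *Let $1\le p\le\infty$ be fixed, and let $B$ be one barrier with $n$ arcs as in Section 1. Algorithm 1 returns a point $X\in\mathcal F$ with $f_B(X)\le(1+\varepsilon)f^*$. In the model of Section 1 it takes*

$$
O\big(n^3M\log^{10}(M/\varepsilon)\big)
$$

*steps, independently of the weights and coordinates of the existing facilities.*

*Proof.* Consider first a line search on a segment on which $F_j$ has minimum $z$, attained at $t^*$. Along the segment, $F_j$ is convex and 1-Lipschitz.

Suppose that $t^*$ is discarded. By symmetry we may assume $t'<t''<t^*$, where $t'$ and $t''$ are the current trisection points. The comparison of reported values gives $F_j(t')\le F_j(t'')+2\delta$. Since $t''-t'\ge(t^*-t')/2$, convexity gives

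$$
F_j(t'')\le F_j(t')-\tfrac12\big(F_j(t')-z\big).
$$

Thus $F_j(t')\le z+4\delta$. If $t^*$ is never discarded, the last point evaluated has value at most $z+\delta$. In both cases the result of the line search lies in $[z-\delta,z+5\delta]$.

Now consider Step 2 for the index $j^*$ of (6) and a cell $Z$ containing $X^*$. Suppose that $X^*$ is removed in (iii). Let $z''$ be the minimum of $F_{j^*}$ on the trisecting segment nearer to $X^*$, and let $z'$ be the minimum on the other one, attained at $Y$. Then $z'-z''\le6\delta$.

The taut path from $Y$ to $X^*$ stays in $Z\cap Q$. By (8) it has length at most $4M$, and it crosses the nearer segment after a length of at least $\eta/3$. Lemma 2 yields

$$
z''\le z'-\frac{\eta}{12M}(z'-f^*).
$$

Hence $z'\le f^*+72M\delta/\eta=f^*+0.72\,\eta$, and a value of at most $f^*+\eta$ has been reported.

If $X^*$ is never removed, then by (8) the point evaluated in (i) has $F_{j^*}$-value at most $f^*+2\eta$.

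So the smallest reported value is at most $f^*+2\eta+\delta$. Since $f_B\le F_j$ for all $j$, the output satisfies

$$
f_B(X)\le f^*+2\eta+2\delta\le f^*+\frac{\varepsilon}{M+1}\le(1+\varepsilon)f^*,
$$

where the last inequality is (7).

There are $O(nM)$ pairs $(j,Z)$. Each needs $O(\log(M/\varepsilon))$ line searches with $O(\log(M/\varepsilon))$ evaluations each. Bounding rectangles and trisecting segments require a constant number of intersections of arcs with lines. The running time now follows from Theorem 2. $\square$

## 5 Two Barriers and General Norms

In the problem 3SUM, three sets $S_1,S_2,S_3$ of $N$ integers in $[-U,U]$ are given. One asks whether $s_1+s_2+s_3=0$ for some $s_k\in S_k$ (Gajentaan and Overmars, 1995). No nearly linear algorithm is known, for instance when $U=N^3$.

**Theorem 4.** *There is a fixed pair of disjoint circular barriers such that 3SUM reduces, in time $N\log^{O(1)}U$, to finding a $(1+\varepsilon)$-approximate solution of one Euclidean Weber problem with these barriers. This problem has at most $3N+7$ existing facilities, its data are rational numbers of $O(\log U)$ bits, and $\varepsilon=\Theta(U^{-6})$.*

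*Proof.* Let $B_1$ be the unit disc, and let $B_2$ be the disc of radius $r$ about $(1,2)$, where $r$ is a small rational constant. Put $h=r^{-3}$ and $X_0=(0,-h)$, and let $d$ denote the barrier distance.

For $X$ near $X_0$ consider the tangents from $X$ to the left side of $B_1$, to the right side of $B_1$, and to the right side of $B_2$. Let $L_1(X)$, $L_2(X)$, $L_3(X)$ be the lengths of the paths that follow these tangents and continue along the circle to its top. These functions are smooth, and their gradients at $X_0$ are three different unit vectors. We describe three families of facilities for which exactly two routes compete.

1. Let $Ex$ lie on $\partial B_1$ at a small signed arc length $t$ from the top. Then $d(Ex,X)=\min\{L_1(X)+t,\,L_2(X)-t\}$. At $X_0$ the two routes tie for $t=0$.

2. Let $Ex$ lie on $\partial B_2$ at signed arc length $t$ from the top, $|t|\le r$. The route right of $B_1$ and left of $B_2$ has length $L_2(X)+t$ plus a constant. The route right of $B_2$ has length $L_3(X)-t$. At $X_0$ these lengths are $h+2+\pi r/2\pm t+O(r^2)$, so they tie for some $|t|<r$. A route left of $B_1$ has length at least $h+\sqrt8-O(r)$ and does not compete.

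3. Let $Ex=(t,h)$ with $0\le t\le1$. The routes left of both discs and right of both discs have lengths $L_1(X)+a(t)$ and $L_3(X)+b(t)$, where $a'>0>b'$. At $X_0$ these lengths are, up to $O(h^{-2})$,
$$
2h+\frac{1+(1+t)^2}{2h}\qquad\text{and}\qquad 2h+\frac{(1+r)^2+(1+r-t)^2}{2h},
$$
so they tie for some $0<t<1$. A route that passes the discs on different sides moves sideways by at least $r$ between heights $0$ and $2$. Its length is at least $2h+r^2/5$, so it does not compete.

In each case, routes with additional turns around a disc are longer. The same two routes remain the only competitors in a neighbourhood of the tie.

Move the origin to $X_0$. Let $\psi_k=(L_k-L_{k+1})/2$, with indices modulo 3, shifted by a constant so that $\psi_k(0)=0$. In each family, the difference of the two lengths has non-zero derivative in $t$. After reparametrization we therefore have curves of facilities $E_k(\lambda)$ with

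$$
d(E_k(\lambda),X)=c_k(\lambda)+V_k(X)-|\psi_k(X)-\lambda| \tag{9}
$$

for small $\lambda$ and $X$, where $V_k$ is smooth. The vectors $g_k=\nabla\psi_k(0)$ have sum zero. Any two of them are independent, because three points on a circle are not collinear.

For a set $S=\{s^1<\dots<s^N\}$ and $\eta>0$, a comparison of slopes shows that

$$
\operatorname{dist}(t,\eta S)^2=t^2-\sum_{i<N}\eta(s^{i+1}-s^i)\Big|t-\eta\frac{s^i+s^{i+1}}2\Big|-\eta(s^1+s^N)\,t+\text{const}. \tag{10}
$$

Put $\eta=\gamma U^{-3}$ with a small constant $\gamma$. We realize the three terms of (10), for $t=\langle g_k,X\rangle$ and $S=S_k$, as follows.

- For each $k$ and $i<N$, place a facility of weight $\eta(s_k^{i+1}-s_k^i)$ at $E_k(\eta(s_k^i+s_k^{i+1})/2)$.
- For each $k$, place two facilities of weight $\|g_k\|^2$ at the two unit vectors orthogonal to $g_k$. Near the origin they contribute $\langle g_k,X\rangle^2+O(\|X\|^3)$ plus a constant.
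- Place at most four facilities with weights $O(\eta U)$ at $(\pm1,0)$ and $(0,\pm1)$. Choose the weights so as to cancel the weighted gradients $\nabla V_k(0)$ and to supply the linear terms of (10).

The six facilities of the second kind increase the objective function, compared with $X=0$, by $\Omega(\min\{\|X\|^2,\|X\|\})$. This holds globally, because barrier distances dominate Euclidean distances and the corresponding Euclidean sum is convex. The other facilities have total weight $O(\eta U)$, so their contribution changes by $O(\eta U\|X\|)$. Hence there is a constant $C_0$ such that every $X$ within $\eta^2$ of the optimal value satisfies $\|X\|\le C_0\eta U$.

On this disc, (9) and (10) show that the objective function equals

$$
\text{const}+\sum_{k=1}^3\operatorname{dist}\big(\langle g_k,X\rangle,\eta S_k\big)^2+O(\eta^3U^3). \tag{11}
$$

For small $\gamma$ the error term is at most $\eta^2/20$ in modulus. This remains true after the data have been rounded to $O(\log U)$ bits, with the facilities kept feasible. Each facility is computed by bisection in $\log^{O(1)}U$ time.

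The optimal value is $O(1)$. So a suitable $\varepsilon=\Theta(\eta^2)$ yields a point $X$ within $\eta^2/10$ of the optimal value. Let $\eta s_k$ be a nearest point of $\eta S_k$ to $\langle g_k,X\rangle$, and answer yes if $s_1+s_2+s_3=0$.

If the 3SUM instance has a solution, the sum in (11) vanishes at a point of the disc, provided that $C_0$ was taken large enough. At $X$ it is then at most $\eta^2/5$. Since $g_1+g_2+g_3=0$, we get $|s_1+s_2+s_3|\le\sqrt{3/5}<1$, and the answer is correct. $\square$

All results of Section 2 hold for every norm, and the analytic form of $l_p$ entered only through Lemma 4. Some such assumption is necessary.

**Theorem 5.** *Let $B$ be the unit disc. Suppose that the norm is accessible only through an oracle that returns the norm of a vector or the length of a subarc of $\partial B$. For infinitely many $M$, every deterministic algorithm that solves (1) within a factor $1+M^{-32}$ needs $\Omega(M^2)$ oracle calls in the worst case.*

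*Proof.* Let $M=2k$ with $k$ large and odd, and identify the plane with $\mathbb C$. For $j=0,\dots,k-1$, place a facility of weight $1$ at $a_j=e^{2\pi\mathrm ij/k}$ and one of weight $1/(2k)$ at $b_j=k^4a_j$. Let $f$ and $d$ be the objective function and the barrier distance for the Euclidean norm.

Let $a_j$ be nearest to $X$ in angle. The barrier distance is at least the angular distance, and the angular distances from $X$ to the other points $a_i$ have the same sum as those from $a_j$. The points $b_i$ have total weight $1/2$. Therefore

$$
f(X)\ge f(a_j)+\tfrac12d(X,a_j). \tag{12}
$$

By symmetry all $a_j$ are optimal, with value $f^*=O(k^4)$.

The point $b_i$ is visible from $a_j$ exactly if the angle $\alpha=\arg(a_i/a_j)$ satisfies $|\alpha|<\pi/2$. For these $\Omega(k^2)$ pairs, the direction of $b_i-a_j$ is

$$
2\pi i/k+k^{-4}\sin\alpha+O(k^{-8}).
$$

Since $k$ is odd, these directions are $\Omega(k^{-6})$ apart modulo $\pi$. They are also $\Omega(k^{-6})$ away from the directions of the tangents to the circle through the points $a_j$ and $b_i$. Around the direction of each visible pair take an interval of length $k^{-7}$, which we call its *window*.

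Fix a window, belonging to $(b_i,a_j)$, and put $\kappa=k^{-30}$. Choose a smooth $\pi$-periodic function $\chi$ that is supported in the window, has mean zero, equals $-1$ at the centre, and satisfies $|\chi|\le1$ and $\chi''=O(k^{14})$. Then

$$
\|v\|'=\|v\|_2\,\big(1+\kappa\chi(\arg v)\big)
$$

is a norm, because $1+\kappa(\chi+\chi'')>0$. It changes the length of a segment only if its direction lies in the window. It changes the length of a circular arc only if the tangent direction at an end of the arc lies there.

Let $f'$ be the new objective function. Then $f'(a_j)\le f^*-\Omega(\kappa k^3)$, so every solution $X$ of the required accuracy has $f'(X)<f^*$. By (12) and $f'\ge(1-\kappa)f$, such an $X$ lies within $O(k^{-26})$ of some $a_l$.

Suppose that $l\ne j$. Consider a taut path from $X$ to any facility other than $a_l$. The directions of its segments, and the tangent directions at the ends of its arc, are within $O(k^{-13})$ of the direction of a visible pair containing $a_l$ or of one of the tangents listed above. So its length is unchanged. By Lemma 1 and (12),

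$$
f'(X)\ge f(X)-\kappa\,d(X,a_l)\ge f^*,
$$

a contradiction. Thus $X$ must be close to $a_j$.

Now answer all oracle calls according to the Euclidean norm. Each call involves at most two windows, and each $a_j$ has at most $k$ windows. Unless $\Omega(k^2)$ calls have been made, there remain two unused windows that belong to different points $a_j$. Both perturbed norms agree with all answers, and no output is correct for both. $\square$

## 6 Conclusions

For one fixed barrier of the kind considered here and any fixed $l_p$ norm, the non-convexity of the Weber problem costs only polylogarithmic factors. This includes the problem of Katz and Cooper (1981). A single phase function selects the routes of all facilities, and the resulting $M+1$ subproblems share one data structure. The same bound cannot hold for deterministic algorithms with arbitrary norms given by an oracle, and for two discs it would require a nearly linear algorithm for 3SUM.

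The running time is an asymptotic statement in a real-number model. We have not optimized the power of $n$ or of the logarithm, and we have not tested the method numerically. It would be interesting to know whether the product of $n^3$ and $M$ can be replaced by a bound close to $n+M$. Our evaluation scheme also relies on the objective function being a sum, so general convex non-decreasing functions of the distances remain open.
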